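# Ultrametric matrix-vector multiplication from few entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many entries an always correct algorithm has to read, on average, to multiply an essentially ultrametric matrix by a positive vector. The matrix has zero diagonal and its indices come in random order. We show that on every such matrix the tree construction of Hofmann and Oertel reads at most twice as many distinct entries as any algorithm, including one designed for that matrix. Let $W$ and $S$ be the sums of $m$ and $\sqrt m$ over all pairs of sibling subtrees, where $m$ counts the leaves of the smaller one. We prove that the optimum lies between $\frac35W-2S$ and $W+S$, and that neither coefficient of $W$ can be improved. For trees with $n$ leaves and at most $\Delta$ children per vertex, the worst-case number of reads needed to recover the matrix is $\frac{\Delta-1}{2}n\log_\Delta n+\mathcal O(\Delta n)$ with zero-error randomization. Without randomization, the leading term doubles.

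## 1 Introduction

Ultrametric matrices occur in discrete potential theory, in the study of network flows, and in phylogenetics. Each of them is described by a rooted tree. Hofmann and Oertel [9] construct this tree in quadratic time and use it to multiply the matrix by a vector in linear time. Despite the quadratic bound, they report a speed-up of about 780 over standard multiplication for random matrices of size $2^{15}$. This suggests that most entries of these matrices are never inspected. In contrast, if all off-diagonal entries are equal, none of them can be skipped. So how many entries of a *given* ultrametric matrix have to be read to multiply it by a vector?

For a positive vector, this turns out to be the number of entries needed to recover the tree. The worst case of that problem is well studied in the language of leaf distances. Hein [8] introduced an algorithm that inserts one leaf at a time. For degree at most $\Delta$, Brodal, Fagerberg, Pedersen, and Östlin [5] obtain $\mathcal O(\Delta n\log_\Delta n)$ queries. Lower bounds of the same order are due to King, Zhang, and Zhou [10] for deterministic algorithms and to Bastide and Groenland [3] for randomized ones. Abboud, Krauthgamer, and Trabelsi [1] recover ultrametrics with distinct values by random pivoting. Closest to our question is the work of Gardiner, Andrew, Gan, Honorio, and Umboh [7], who show that Hein's algorithm has optimal worst-case order and is faster on a certain family of trees. To our knowledge, neither matching bounds for every individual matrix nor the leading constant for randomized algorithms have been obtained.

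We compare an algorithm with the best one for the same matrix $A$, averaging over all orders of the indices. This is the random-order instance optimality of Afshani, Barbay, and Chan [2]. Denote the optimal number of reads by $\operatorname{opt}(A)$. Let
$$W=\sum\min\{r,s\},\qquad H=\sum\frac{2rs}{r+s},\qquad S=\sum\sqrt{\min\{r,s\}},\tag{1.1}$$
where the sums run over all unordered pairs of sibling subtrees, with $r$ and $s$ leaves. Our main result is that, without any restriction on the tree,
$$\tfrac12H\le\operatorname{opt}(A)\le H\qquad\text{and}\qquad \tfrac35W-2S\le\operatorname{opt}(A)\le W+S.$$
Here $H$ is exactly the expected number of distinct entries read by the construction in [9], and $S=\mathcal O(n)$ for trees of bounded degree. The gap between $\frac35$ and $1$ cannot be closed by any bound that depends only on the shape of the tree, because both constants occur for the complete binary tree. We also determine the leading constants in the worst case for every $\Delta$.

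**Outline.** Section 2 relates multiplication to tree construction. Sections 3 and 4 contain the upper and the lower bounds. Section 5 shows that the constants are sharp and treats the worst case. In Section 6 we return to random matrices.

A few conventions apply throughout. The diagonal of an essentially ultrametric matrix is unconstrained and can be multiplied separately, so all our matrices have zero diagonal. A *read* is the inspection of an entry $a_{ij}=a_{ji}$ with $i\ne j$. Each entry is counted once, and no other operations are counted. We regard reads as edges of a graph $G$ on $\{1,\dots,n\}$ and write $G[X]$ for the subgraph induced by $X$. All constants hidden by $\mathcal O$ are absolute.

## 2 Basic properties of ultrametric trees

A nonnegative symmetric matrix $A=[a_{ij}]\in\mathbb R^{n\times n}$ is *essentially ultrametric* if $a_{ij}\ge\min\{a_{ik},a_{kj}\}$ for all distinct $i,j,k$. Equivalently, the minimum of these three entries is always attained at least twice. Iterating the decomposition of Nabben and Varga [14] gives the following standard description, which is the pruned tree of [9].

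**Theorem 2.1.** A nonnegative symmetric matrix $A$ is essentially ultrametric if and only if there is a rooted tree $T$ with leaves $1,\dots,n$ and the following properties. Each inner vertex $v$ has at least two children and carries a value $f(v)$. These values strictly increase away from the root. For $i\ne j$, the entry $a_{ij}$ is the value of the lowest common ancestor of $i$ and $j$. The tree and its values are unique.

We write $I(u)$ for the set of leaves below $u$ and call $|u|=|I(u)|$ the *size* of $u$. For a leaf we set $f(u)=\infty$. A *sibling pair* consists of two different children $u,u'$ of one vertex. The entries between $I(u)$ and $I(u')$ *belong* to this pair, so each off-diagonal entry belongs to exactly one sibling pair. The sums (1.1) satisfy $S\le W\le H\le 2W$. For example, $W=\binom n2$ for a star, $W=n-1$ for a binary caterpillar, and $W=\frac12n\log_2n$ for a complete binary tree.

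**Definition 2.2.** A *deterministic algorithm* reads entries adaptively and returns the correct tree, with its values, for every essentially ultrametric $n\times n$ matrix. An *algorithm* is a probability distribution over deterministic algorithms. For a uniformly random permutation $\pi$, let $A^\pi=[a_{\pi(i)\pi(j)}]$. We define $\operatorname{opt}(A)$ as the least expected number of reads that an algorithm makes on $A^\pi$.

An algorithm that attains $\operatorname{opt}(A)$ may be designed with full knowledge of $A$, although it has to remain correct on other inputs. Our first observation describes when it is allowed to stop.

**Lemma 2.3.** A graph $G$ of reads determines $A$ among all essentially ultrametric matrices if and only if it contains a read belonging to each sibling pair. In this case $G[I(u)]$ is connected for every vertex $u$.

*Proof.* Suppose that no read belongs to $\{u,u'\}$. We raise all entries of this pair by a sufficiently small $\varepsilon>0$. This joins $u$ and $u'$ under a new vertex, or raises the value of their parent if it has no other child. So we obtain another essentially ultrametric matrix that agrees with $A$ on $G$.

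Conversely, let each pair have a read. Induction from the leaves shows that all graphs $G[I(u)]$ are connected. Let $B$ be essentially ultrametric and agree with $A$ on $G$. The ultrametric inequality along paths gives $b_{ij}\ge f(u)$ for distinct $i,j\in I(u)$. Now let $u,u'$ be children of $v$, and let $kl$ be a read with $k\in I(u)$ and $l\in I(u')$. For $i\in I(u)\setminus\{k\}$ we have $b_{ik}>f(v)=b_{kl}$, and hence $b_{il}=f(v)$. The same argument in $I(u')$ gives $b_{ij}=f(v)$ for all $i\in I(u)$ and $j\in I(u')$. Thus $B=A$. ∎

**Corollary 2.4.** Let $x$ be a vector with positive entries. A set of reads determines $Ax$ if and only if it determines $A$.

*Proof.* The perturbation in the previous proof changes $Ax$. ∎

So $\operatorname{opt}(A)$ is also the number of reads required for a single product with a positive vector. Next we estimate $W$ and $S$. The entropy inequality in the proof is due to McEliece and Yu [13].

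**Lemma 2.5.** If each vertex has at most $\Delta\ge2$ children, then $W\le\frac{\Delta-1}2n\log_\Delta n$ and $S\le3(\Delta-1)n$.

*Proof.* Let $p_1\ge\dots\ge p_\Delta$ be the relative sizes of the children of $v$, padded with zeros. They contribute $|v|\sum_i(i-1)p_i$ to $W$. We claim that
$$\sum_i(i-1)p_i\le-\frac{\Delta-1}2\sum_ip_i\log_\Delta p_i.$$
For the uniform distribution on $\{1,\dots,k\}$ with $k\le\Delta$, this says $k-1\le(\Delta-1)\log_\Delta k$, which holds by concavity of the logarithm. Every nonincreasing $p$ is a convex combination of these distributions. The left side is linear and the right side is concave, so the claim follows. After multiplication by $|v|$, the right sides telescope over the tree to $\frac{\Delta-1}2n\log_\Delta n$.

At each inner vertex, choose one largest child and call the others *light*. The vertices of size at least $k$ form a tree with at most $n/k$ leaves, and this tree has fewer light vertices than leaves. Therefore
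$$S\le(\Delta-1)\sum_{u\text{ light}}\sqrt{|u|}\le(\Delta-1)\sum_{k\ge1}\big(\sqrt k-\sqrt{k-1}\big)\frac nk\le(\Delta-1)\,n\sum_{k\ge1}k^{-3/2},$$
and the last series is less than $3$. ∎

## 3 Tree construction from few entries

The construction of Hofmann and Oertel [9, Algorithm 1] takes the smallest index $i$ of the current index set and inspects the entries $a_{ij}$ for all other $j$ in this set. It splits off those $j$ at which the minimum is attained and recurses on both parts.

**Theorem 3.1.** On $A^\pi$, this construction reads exactly $H$ distinct entries in expectation.

*Proof.* Order the children $u_1,\dots,u_d$ of each vertex of the input's tree by their smallest indices. By induction, the recursion is called on the sets $I(u_k)\cup\dots\cup I(u_d)$, and for $k<d$ it separates $I(u_k)$ from the rest. Hence an entry belonging to $\{u,u'\}$ is read if and only if one of its indices is the smallest in $I(u)\cup I(u')$. Let $r=|u|$ and $s=|u'|$. The smallest index lies in $I(u)$ with probability $r/(r+s)$, and then $s$ entries are read. Otherwise $r$ entries are read. The expectation is $2rs/(r+s)$. ∎

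To replace the harmonic mean by the minimum, we insert the indices one at a time, as Hein [8] does, and try large subtrees first. For partitions without hierarchy, this rule is studied by Lutz, de Panafieu, Scott, and Stein [12]. Given an order of the children of each vertex, let $\ell(u)$ be the leaf reached from $u$ by always moving to the first child.

**Algorithm 1** Largest Child First

```
Input:  access to the entries of an essentially ultrametric matrix A
Output: the tree of A

 1: order the indices uniformly at random; let T' consist of the first one
 2: for each further index x do
 3:     order the children of each vertex of T' by decreasing size,
            breaking ties uniformly at random
 4:     INSERT(x, ρ, a[x, ℓ(ρ)]), where ρ is the root of T'
 5: return T'

 6: procedure INSERT(x, u, z)
 7:     w ← first vertex on the path from u to ℓ(u) with f(w) ≥ z
 8:     if f(w) > z then
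 9:         replace w by a new vertex with value z and children w, x; return
10:     for each child y of w except the first, in order, do
11:         if a[x, ℓ(y)] > z then INSERT(x, y, a[x, ℓ(y)]); return
12:     make x a child of w
```

The analysis needs a bound on the number of ties. The calculation for balanced words goes back to Blackwell and Hodges [4].

**Lemma 3.2.** A uniformly random word with $r$ red and $s$ blue letters has, in expectation, at most $2\sqrt{\min\{r,s\}}$ nonempty prefixes in which both colors occur equally often.

*Proof.* Condition on the longest such prefix having length $2k$, where $1\le k\le\min\{r,s\}$. This prefix is then a uniformly random balanced word. So the conditional expectation is
$$\binom{2k}k^{-1}\sum_{j=1}^k\binom{2j}j\binom{2k-2j}{k-j}\le 4^k\binom{2k}k^{-1}\le2\sqrt k.\qquad∎$$

**Theorem 3.3.** Algorithm 1 returns the tree of $A$. It makes at most $2W$ reads for every outcome of its random choices, and at most $W+S$ reads in expectation.

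*Proof.* Suppose that $T'$ is the tree of the submatrix inserted so far. In each call of INSERT we have $z=a_{x\ell(u)}$, and $z$ exceeds the value of the parent of $u$, if there is one. Hence Lines 9 and 12 produce a tree with strictly increasing values. Every entry read in Line 11 is at least $\min\{a_{x\ell(u)},a_{\ell(u)\ell(y)}\}=z$, so an unsuccessful test returns exactly $z$. Thus each new sibling pair has a read with the value that the new tree prescribes, and the old pairs keep theirs. By Lemma 2.3, the new tree is correct.

Fix children $u,u'$ of a vertex $v$ of the final tree, and consider the insertion of some $x\in I(u)$. Let $k$ and $k'$ count the indices of $I(u)$ and $I(u')$ inserted earlier. The values read during an insertion do not decrease, and reads with the same value $z$ go to different children of one vertex of value $z$. Entries between $x$ and $I(u')$ equal $f(v)$, whereas entries within $I(u')$ are larger. So at most one read joins $x$ to $I(u')$, and there is none if $k'=0$.

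If $k,k'>0$, the inserted parts of $I(u)$ and $I(u')$ form two children of a vertex of $T'$ with value $f(v)$. A read from $x$ to $I(u')$ can occur only while the children of this vertex are tried in order, and the trials end upon reaching $I(u)$. So this read does not occur if $k>k'$, and it has probability at most $\frac12$ if $k=k'$.

The same holds with $u$ and $u'$ interchanged. Let $m=\min\{|u|,|u'|\}$. Exactly $m$ insertions go to the side that is currently strictly smaller, since these are the insertions that increase $\min\{k,k'\}$. At most $m$ insertions take place when $k=k'>0$, and by Lemma 3.2 their expected number is at most $2\sqrt m$. So at most $2m$ reads belong to the pair, and at most $m+\sqrt m$ in expectation. Summing over all pairs completes the proof. ∎

## 4 Lower bounds for individual matrices

We bound the number of reads belonging to each sibling pair separately. Let $g$ be a real function of the contents $(r,s)$ of an urn with $r$ red and $s$ blue balls, and write $N=r+s$. For $j\le N$, let $\delta_j(r,s)$ be the expected decrease of $g$ when $j$ random balls are removed.

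**Lemma 4.1.** Let $0\le\kappa\le\frac14$ and $g(0,0)=0$. Suppose that
$$\delta_1(r,s)\le\min\Big\{\frac rN,\frac sN,\frac12-\kappa\Big\}\qquad\text{and}\qquad\delta_2(r,s)\le(1+\kappa)\frac{2rs}{N(N-1)}$$
for all $N\ge1$ and all $N\ge2$, respectively. Then for each sibling pair $\{u,u'\}$ of $A$, every algorithm makes on $A^\pi$ at least $g(|u|,|u'|)$ reads belonging to this pair in expectation.

*Proof.* We may assume that the algorithm is deterministic. If $|u|=|u'|=1$, the condition on $\delta_1$ gives $g(1,1)\le\frac12$, and Lemma 2.3 proves the claim. So let $|u|+|u'|\ge3$.

Condition on the set $X=\pi^{-1}(I(u)\cup I(u'))$ and on the values of $\pi$ outside $X$. This fixes all entries with at most one index in $X$, so we only consider reads within $X$. Call $i\in X$ *red* if $\pi(i)\in I(u)$ and *blue* otherwise. A read is *split* if its ends have different colors. These are the reads we have to count.

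We introduce an observer who knows at least as much as the algorithm. Initially, all indices in $X$ are *fresh*. If a read between two fresh indices is split, they become a *couple*, and the observer learns only that their colors differ. After any other read within $X$, both ends become *exposed*, together with their partners if they are coupled. The observer learns $\pi(i)$ for each exposed $i$.

The observer can reproduce all answers and therefore knows the next read. Given the observer's information, $\pi$ is uniform subject to the exposed values and to each couple having two colors. In particular, the numbers $r$ and $s$ of red and blue fresh indices are known. The coloring of the fresh indices is uniform with these counts, and the orientations of the couples are fair coins, independent of each other and of that coloring. Define
$$\Phi=g(r,s)+\kappa\cdot(\text{number of couples}).$$
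With $\sigma=2rs/(N(N-1))$, the possible reads behave as follows.

| Ends of the read | Probability of being split | Expected decrease of $\Phi$ |
|---|---|---|
| fresh, fresh | $\sigma$ | $\delta_2-\kappa\sigma$ |
| fresh, exposed | $r/N$ or $s/N$ | $\delta_1$ |
| fresh, coupled | $1/2$ | $\delta_1+\kappa$ |
| in two different couples | $1/2$ | $2\kappa$ |
| coupled, exposed | $1/2$ | $\kappa$ |
| exposed, exposed | $0$ or $1$ | $0$ |

The entry within a couple has already been read. In each row, our hypotheses say that the last column is at most the middle one. Summing over the finitely many steps, the expected number of split reads is at least the expected total decrease of $\Phi$.

When the algorithm stops, $G[X]$ is connected by Lemma 2.3. A fresh index or a couple would be a component of $G[X]$, which is impossible as $|X|\ge3$. So $\Phi$ decreases from $g(|u|,|u'|)$ to $0$. ∎

For $p\in[0,1]$ and $q=1-p$, we set
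$$\varphi(p)=\min\Big\{p,\ q,\ \frac{5pq}4,\ \frac{3pq}{2+2pq}\Big\}.$$

**Theorem 4.2.** Every essentially ultrametric matrix $A$ satisfies $\operatorname{opt}(A)\ge\frac12H$ and
$$\operatorname{opt}(A)\ge\sum(r+s)\,\varphi\Big(\frac r{r+s}\Big)-2S\ge\frac35W-2S,$$
where the sum runs over all sibling pairs, with sizes $r$ and $s$.

*Proof.* First take $\kappa=0$ and $g(r,s)=rs/N$, with $g(0,0)=0$. For $N=1$ we have $\delta_1=0$. For $N\ge2$, a direct calculation gives
$$\delta_1=\frac{rs}{N(N-1)}\le\frac{\min\{r,s\}}N\qquad\text{and}\qquad\delta_2\le\frac{2rs}{N(N-1)},$$
with equality in the second estimate for $N\ge3$. Summing Lemma 4.1 over all pairs yields $\operatorname{opt}(A)\ge\frac12H$.

For the second bound, let $0\le\kappa\le\frac14$ and
$$c(p)=\min\{p,\ q,\ (1+\kappa)pq,\ \tfrac12-\kappa\}.$$
This function is concave and satisfies $0\le c(p)\le\min\{p,q\}$, so it is $1$-Lipschitz. Let $p_t$ be the fraction of red balls in a random $t$-element subset of the urn, and let $p=p_N=r/N$. We define
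$$g(r,s)=\sum_{t=1}^N\mathbb E\,c(p_t).$$
Then $\delta_1=c(p)$, and Jensen's inequality gives
$$\delta_2=c(p)+\mathbb E\,c(p_{N-1})\le2c(p)\le(1+\kappa)\frac{2rs}{N^2}.$$
So Lemma 4.1 applies. The variance of $p_t$ is at most $pq/t\le\min\{r,s\}/(Nt)$, and therefore
$$g(r,s)\ge Nc(p)-\sum_{t=1}^N\sqrt{\frac{\min\{r,s\}}{Nt}}\ge Nc(p)-2\sqrt{\min\{r,s\}}.$$
We may choose $\kappa$ separately for each sibling pair. The choice $\kappa=\min\{\frac14,(\frac12-pq)/(1+pq)\}$ gives $c(p)=\varphi(p)$. Finally, $pq\le\frac14$ implies $\varphi(p)\ge\min\{p,q,\frac65pq\}\ge\frac35\min\{p,q\}$. ∎

**Corollary 4.3.** On $A^\pi$, the construction of [9] makes at most $2\operatorname{opt}(A)$ reads in expectation, and the factor $2$ is best possible. Algorithm 1 makes at most $\frac53\operatorname{opt}(A)+\frac{13}3S$ reads in expectation.

*Proof.* Both bounds follow from Theorems 3.1, 3.3, and 4.2. For sharpness, fix $0<\varepsilon\le\frac13$ and consider the binary tree in which each vertex of size $N\ge2$ has a child of size $\lceil\varepsilon N\rceil$. Then $H\ge2(1-\varepsilon)W-n$. The sizes of the inner vertices of a binary tree sum to at least $n\log_2n$, so $W\ge\varepsilon n\log_2n$. Since $\operatorname{opt}(A)\le W+3n$, we obtain $H/\operatorname{opt}(A)\ge2(1-\varepsilon)-o(1)$ as $n\to\infty$. ∎

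## 5 Extremal matrices

We first show that the constant $\frac35$ is attained. If all inner vertices have different values, an entry identifies the lowest common ancestor of its two indices. So one read can place two indices at once. The algorithms in the following proof are designed for the given matrix, as Definition 2.2 permits.

**Theorem 5.1.** Let the tree of $A$ be binary, with pairwise distinct values at its inner vertices.

1. We have $\operatorname{opt}(A)\le\frac58H+\mathcal O(n)$.
2. If the tree is complete, with $n=2^h$ leaves, then $\operatorname{opt}(A)=\frac3{10}n\log_2n+\mathcal O(n)=\frac35W+\mathcal O(n)$.

*Proof.* It suffices to find the input under the assumption that it is a permuted copy of $A$. By Lemma 2.3, the result can be verified with $n-1$ further reads. If the verification fails, or an inconsistency appears earlier, we read the whole matrix.

We work from the root downward. At a vertex $v$ of size $N$, we know the set $X=\pi^{-1}(I(v))$ and hold a matching in $X$ whose entries have been read. At the root this matching is empty. If $N\le4$, we read all entries in $X$. Otherwise we determine the *side* of each index, that is, the child of $v$ it belongs to. A read in $X$ is *split* if its value is $f(v)$. Otherwise it *agrees*, and its value reveals the common side of its ends. We use two ways to resolve split pairs of the matching.

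* Given split pairs $xy$ and $x'y'$, a *quadruple step* reads $xx'$ and, if this is split, also $xy'$.
* Given a split pair $xy$ and an unmatched index $z$, a *triple step* reads $xz$ and, if this is split, also $yz$.

Each step ends with an agreeing read and so determines the sides of all indices involved. The orientations of the split pairs are independent fair coins, so each step makes a split read with probability $\frac12$. Any index left over is read against an index whose side is known. The agreeing pairs of the matching and the agreeing reads of the steps are disjoint, and they are handed to the children as their matchings.

All choices follow fixed rules that use only the sides at $v$ and its ancestors. Hence, conditional on $X$ and on the matching received, $\pi$ is a uniform bijection from $X$ to $I(v)$. Reads that are handed down are charged to the vertex where they are split or discarded, or where the recursion ends. All other reads are charged where they are made.

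For Statement 1, extend the matching to $\lfloor N/2\rfloor$ pairs by further reads. If the children have sizes $r$ and $s$, the expected number of split pairs is at most $rs/(N-1)\le rs/N+1$. We resolve them by quadruple steps, which leaves at most three indices. The expected charge to $v$ is at most $\frac54rs/N+\mathcal O(1)$. These charges sum to $\frac58H+\mathcal O(n)$.

For Statement 2, we have $N\ge8$. Bring the matching to exactly $t=\lfloor2N/5\rfloor$ pairs, by reading new pairs or discarding old ones. Let $D$ count the split pairs, and let $Z$ count the unmatched indices on one fixed side. Then
$$\mathbb E\,|D-N/5|=\mathcal O(\sqrt N)\qquad\text{and}\qquad\mathbb E\,|Z-N/10|=\mathcal O(\sqrt N).$$
Indeed, $Z$ is hypergeometric. One pair is split with probability $\frac N{2(N-1)}$, and two given pairs are split with probability $\frac N{2(N-1)}\cdot\frac{N-2}{2(N-3)}$, so $D$ has variance $\mathcal O(N)$.

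We perform triple steps as long as possible. Afterwards the side of at least one index is known. There were $N-2t=N/5+\mathcal O(1)$ unmatched indices, so only $\mathcal O(\sqrt N)$ indices are left over in expectation. The child on the fixed side receives at most
$$\frac{N/2-D-Z}2+Z=\frac N5-\frac{D-N/5}2+\frac{Z-N/10}2$$
pairs. It can keep $\lfloor N/5\rfloor$ of them, so it discards $\mathcal O(\sqrt N)$ in expectation. The same holds for the other child. Thus the expected charge to a vertex of size $N$ is at most
$$\frac N5+\frac N{10}+\mathcal O(\sqrt N).$$
Summing over the complete tree gives $\frac3{10}nh+\mathcal O(n)$. The matching lower bound follows from Theorem 4.2 and Lemma 2.5. ∎

With repeated values, the same tree attains the other extreme.

**Theorem 5.2.** Let $A$ be indexed by the $n=2^h$ binary words of length $h\ge1$, and for $i\neq j$ let $a_{ij}$ be the length of the longest common prefix of $i$ and $j$. Then $\operatorname{opt}(A)\ge\frac12nh-n\sqrt h$. In particular, $\operatorname{opt}(A)=(1+o(1))W$ as $h\to\infty$.

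*Proof.* We encode the run of a deterministic algorithm on $A^\pi$ by a bit string. For $0\le k<h$, let $G_{\ge k}$ be the graph of the earlier reads with value at least $k$. When a read $xy$ returns $z$, we go through $k=0,\dots,z$. If $x$ and $y$ lie in different components of $G_{\ge k}$, we write $1$ if $z=k$ and $0$ otherwise. If they lie in the same component, we write nothing. In that case $z=k$ holds exactly if a connecting path has an odd number of edges of value $k$.

The string therefore determines the run, and hence the input. Each bit merges two components of some $G_{\ge k}$, so there are at most $nh$ bits. We pad with zeros to length $nh$. Each read writes at most one $1$.

The tree has $2^{n-1}$ automorphisms, so $A^\pi$ is uniform on $n!/2^{n-1}$ matrices. Let $\theta$ be the expected fraction of ones, and let $\eta$ be the binary entropy function. Subadditivity and concavity of entropy, followed by Pinsker's inequality, give
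$$nh-n\log_2(2e)\le\log_2\frac{n!}{2^{n-1}}\le nh\,\eta(\theta)\le nh\Big(1-\frac2{\ln2}\big(\theta-\tfrac12\big)^2\Big).$$
Thus $(\theta-\frac12)^2\le\ln(2e)/(2h)<1/h$. The expected number of reads is at least $\theta nh\ge\frac12nh-n\sqrt h$. Theorem 3.3 and Lemma 2.5 supply the upper bound. ∎

Treating sibling pairs separately also gives the leading constants in the worst case. Common prefixes of words underlie the lower bound of Bastide and Groenland [3] as well. The deterministic statement is included for comparison. Its adversary is a multilevel version of the colorability adversary that Liu and Mukherjee [11] use for partitions.

**Theorem 5.3.** Let $2\le\Delta\le n$, and consider the essentially ultrametric $n\times n$ matrices whose trees have at most $\Delta$ children per vertex. The least worst-case expected number of reads with which an always correct randomized algorithm recovers them is
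$$\frac{\Delta-1}2\,n\log_\Delta n+\mathcal O(\Delta n).$$
For deterministic algorithms, it is $(\Delta-1)\,n\log_\Delta n+\mathcal O(\Delta n)$. Both lower bounds hold even if correctness is required only on this class.

*Proof.* The upper bounds follow from Theorem 3.3 and Lemma 2.5, with the random choices fixed in the deterministic case.

For the lower bounds, assign to each index an infinite word over $\Delta$ letters, such that any two words differ in infinitely many positions. The lengths of the longest common prefixes form a matrix in our class. For a position $k$, a word $w$ of length $k-1$, and two different letters $\alpha,\beta$, let $X=X(w,\{\alpha,\beta\})$ be the set of indices whose words begin with $w\alpha$ or $w\beta$. To *flip* a subset of $X$ means to interchange $\alpha$ and $\beta$ in position $k$ of its words. Flipping a nonempty proper subset yields a different matrix in the class. With $L=\lfloor\log_\Delta n\rfloor$, we have
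$$\sum_{k=1}^L\ \sum_{w,\{\alpha,\beta\}}(|X|-1)=\sum_{k=1}^L(\Delta-1)\Big(n-\frac{\Delta^k}2\Big)\ge(\Delta-1)\,n\log_\Delta n-\frac32\Delta n.\tag{5.1}$$
A read is *split for $X$* if it joins a word beginning with $w\alpha$ to one beginning with $w\beta$. Each read is split for at most one term of (5.1).

For the randomized bound, choose all letters independently and uniformly, and fix a deterministic algorithm. Flipping a component of $G[X]$ preserves all answers obtained so far. This has two consequences. First, a nonempty $G[X]$ is connected when the algorithm stops, so $|X|-1$ reads have merged components of it. Second, each merging read is split with conditional probability $\frac12$, because flipping the component of one end preserves the distribution and changes whether the read is split. So the expected number of reads is at least half the right side of (5.1). Averaging over the random choices of an algorithm proves the bound.

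For the deterministic bound, an adversary maintains graphs $G_1,G_2,\dots$ on the indices, all initially empty. Given a read $xy$, it finds the least $k$ for which $G_k+xy$ is $\Delta$-colorable, adds $xy$ to $G_k$, and answers $k-1$. For $j<k$, every proper $\Delta$-coloring of $G_j$ gives $x$ and $y$ the same color. Hence any choice of proper colorings of all the graphs defines words that are consistent with all answers. Only finitely many graphs have edges, so we can make any two words differ infinitely often.

Fix such words when the algorithm stops, and let $X$ be defined at position $k$. Every edge of $G_k$ joins two words with the same prefix of length $k-1$. So flipping a component of $G_k[X]$ keeps the coloring of $G_k$ proper and preserves all answers. Correctness forces $G_k[X]$ to be connected if $X\neq\emptyset$. Thus it has at least $|X|-1$ edges, all of which are split for $X$. Now (5.1) completes the proof. ∎

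## 6 Random ultrametric matrices

The test matrices in [9] come from a parametrization by Fiedler [6]. One draws numbers $\xi_1,\dots,\xi_{n-1}$, sets $a_{ij}=\min\{\xi_i,\dots,\xi_{j-1}\}$ for $i<j$, and permutes the indices at random. The experiments use integers. We consider the version without ties, in which the $\xi_i$ are independent and uniform on $[0,1]$.

**Corollary 6.1.** In this model, the construction of [9] makes $\frac23n\ln n+\mathcal O(n)$ reads in expectation, and Algorithm 1 makes at most $\frac12n\ln n+\mathcal O(n)$. Moreover,
$$0.4027\,n\ln n-\mathcal O(n)\le\mathbb E\operatorname{opt}(A)\le\tfrac5{12}\,n\ln n+\mathcal O(n).$$

*Proof.* Almost surely the tree is binary with distinct values, so $S\le3n$. Before permuting, an interval of $k$ indices with $2\le k<n$ is a set $I(v)$ exactly if the numbers $\xi_i$ bordering it are smaller than the $k-1$ numbers inside it. This has probability $1/k$ for the two intervals at the ends and $2/(k(k+1))$ for the other $n-k-1$. So the expected number of vertices of size $k$ is $2n/(k(k+1))$. Each of them splits at a uniformly random position.

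Let $\chi(p)$ be one of the Lipschitz functions $2pq$, $\min\{p,q\}$, and $\varphi(p)$. Summing over sibling pairs, we obtain
$$\mathbb E\sum(r+s)\,\chi\Big(\frac r{r+s}\Big)=\sum_{k=2}^{n-1}\frac{2n}{k(k+1)}\Big(k\int_0^1\chi+\mathcal O(1)\Big)+\mathcal O(n)=2n\ln n\int_0^1\chi+\mathcal O(n).$$
The first two functions give $\mathbb EH=\frac23n\ln n+\mathcal O(n)$ and $\mathbb EW=\frac12n\ln n+\mathcal O(n)$. On $[0,\frac12]$, the function $\varphi$ changes its formula at $p=\frac15$ and at $pq=\frac15$. Integrating the three pieces gives
$$2\int_0^1\varphi=\frac{41}{100}-\frac{6\ln\frac32-\frac{29}{12}}{\sqrt5}>0.4027.$$
The claims follow from Theorems 3.1, 3.3, 4.2, and 5.1. ∎

The two bounds on $\mathbb E\operatorname{opt}(A)$ differ by less than four percent in their leading terms. We have not determined the exact constant for this model.
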